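# Noncomputable optimal costs for two-stage linear-quadratic-Gaussian problems with measurability constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which real numbers occur as

$$V=\inf\ \mathbb E\,[\,j(\xi,u)\,]$$

when $\xi$ is a standard Gaussian vector, $j$ is a nonnegative quadratic form that is positive definite in $u$, each control must be measurable with respect to a linear observation of $\xi$ and of earlier controls, and all coefficients are rational. The observations need not carry independent noises. The numbers $V$ are exactly the nonnegative upper semicomputable numbers, and two stages with a fixed, large number of agents suffice. In particular, there is a single such problem whose optimal cost is not computable. Its discretizations converge, but admit no computable error bound tending to zero.

## 1 Introduction

A numerical method for a stochastic optimization problem has to discretize both the noise and the $\sigma$-fields that describe the available information. Chancelier and SOWG [7] give conditions under which these two approximations yield Mosco convergence, for a convex cost and information that does not depend on the controls; see also [6]. Two questions remain. One would like to know when a discretization is fine enough. One would also like to treat the *dual effect* [2], where a control changes the information available later.

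We study these questions for the simplest data, namely for problems

$$V=\inf\big\{\mathbb E\,[\,j(\xi,u)\,]\ :\ u_i \text{ is } \sigma(H_i\xi+D_iu)\text{-measurable for each agent } i\big\}. \tag{1}$$

Here $\xi$ is standard Gaussian, $D_iu$ involves only controls of earlier stages, $j$ is a nonnegative quadratic form, positive definite in $u$, and all coefficients are rational.

With one stage, a linear strategy is optimal [15], so $V$ is rational. We prove that with two stages $V$ can be *any* nonnegative limit of a computable nonincreasing sequence of rationals, and that no other number occurs, whatever the number of stages (Theorem 2). Thus, for one fixed problem, no algorithm computes the optimal cost to arbitrary precision, and no computable sequence of lower bounds converges to it. Our problems have many agents, and some of their observations satisfy exact linear relations. We claim nothing for the subclass in which every sensor has its own independent noise.

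Witsenhausen [17] showed that linear strategies can be suboptimal with two stages. Saldi, Yüksel and Linder [16] proved convergence of quantized models for a large class of teams, including his example. Algorithms with a prescribed tolerance have recently been presented for that example; see the account in [10]. Its discrete version is NP-complete [14] and hard to approximate [13]. Undecidability is known for partially observed problems with an unbounded horizon [11]. The closest result that we know is due to Wydaeghe [18]: the capacities of Gaussian relay networks with rational gains are exactly the nonnegative lower semicomputable numbers. His proof relies on unbounded block lengths and on the undecidability of entangled games. In (1) the dimension is fixed and each agent acts once.

Our proof has three ingredients.

- Integers are encoded as frequencies of unknown functions, and a finite system of functional equations checks a Diophantine relation between them.
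- Every orthogonal matrix is an optimal encoder for a matched Gaussian channel. This lets a quadratic cost impose polynomial equations at a known rational price.
- Constant solutions are excluded by requiring a rotation and a reflection to agree on a Gaussian vector. The agents can achieve this through a control of vanishing amplitude.

The gain from any violation is bounded by a multiple of its penalty, so a finite penalty weight gives the optimal cost exactly.

Several tools are borrowed. The linearity test comes from [5] and its Fourier analysis from [3]. The use of the Gaussian channel bound in team problems follows [1], and signalling with vanishing amplitude goes back to [4]. The second differences of Section 4.1 are those of sigma-delta quantization [9]. Carry identities are also used to recover integers in recent work on nonlocal games [19].

Section 2 fixes the notation and Section 3 proves that discretizations converge. Section 4 begins with general propositions. Subsection 4.1 studies the functional equations, and Subsection 4.2 builds the control problem. Subsections 4.3 and 4.4 bound its optimal cost from above and from below. The main theorem follows in Subsection 4.5.

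## 2 Definitions and notations

A *problem* consists of a standard Gaussian vector $\xi$, finitely many agents and a cost $j$. Agent $i$ belongs to a stage, chooses a finite-dimensional control $u_i$, and observes $y_i=H_i\xi+D_iu$, where $D_iu$ involves only controls of earlier stages. The cost is a nonnegative quadratic form with $j(0,u)>0$ for $u\neq0$. All coefficients are rational.

A *strategy* is a family of Borel maps $u_i=\gamma_i(y_i)$. Its cost is $J=\mathbb E[j(\xi,u)]$, which is finite if and only if $u\in L^2$. The *optimal cost* $V$ is the infimum of $J$. It need not be attained.

A real number is *upper* (resp. *lower*) *semicomputable* if it is the limit of a computable nonincreasing (resp. nondecreasing) sequence of rationals. It is *computable* if it is both. Let $(W_N)_{N\ge1}$ be a standard effective enumeration of the recursively enumerable subsets of $\mathbb Q\cap[0,1]$ that contain $0$, and put

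$$q_N\stackrel{\rm def}{=}\sup W_N .$$

The numbers $q_N$ are exactly the lower semicomputable numbers in $[0,1]$.

We write $\{t\}=t-\lfloor t\rfloor$ and $e(t)=\exp(2\pi \mathrm i t)$, and we identify $\mathbb R^2$ with $\mathbb C$. The *frequency* $w(f)$ of a Borel function $f:\mathbb R\to\mathbb R$ is the first integer $w$, in a fixed enumeration of $\mathbb Z$, that maximizes $|\int_0^1e(f(x)-wx)\,dx|$.

For two sequences of Borel functions on $\mathbb R^p$, whose index is not written, $f\approx g$ means that $\operatorname{dist}(f-g,\mathbb Z)\to0$ in probability under the standard Gaussian law. This is the same as convergence in Lebesgue measure on bounded sets. Such a relation therefore holds if and only if it holds after composition with a fixed affine surjection. It is also preserved by shears with bounded coefficients. Since $|\mathbb E\,e(\lambda x)|=\exp(-2\pi^2\lambda^2)$ for a standard Gaussian $x$,

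$$\lambda(t)\,x+\theta(t)\approx0\quad\Longrightarrow\quad\lambda(t)\to0\ \text{ in probability}. \tag{2}$$

## 3 Discretization

Let $Q_n$ round each coordinate to the nearest point of $2^{-n}\mathbb Z\cap[-n,n]$, breaking ties downwards. The strategies of the form $(Q_n\circ\gamma_i\circ Q_n)_i$ form a finite set. Let $V_n$ be their least cost. Let $V_{n,k}$ be their least cost when $\xi$ is also replaced by $Q_k(\xi)$, in the observations and in $j$. As in [7], one index discretizes the information and the other the noise.

**Proposition 1** *For every problem, $V_n\ge V$, $\lim_nV_n=V$ and $\lim_kV_{n,k}=V_n$. The numbers $V_n$ are computable uniformly in $n$. Hence $V$ is upper semicomputable.*

*Proof:* Take a strategy of finite cost. Going from the last stage to the first, replace the maps of each stage by bounded continuous maps that are close to them in $L^2$ of the law of their observations. At each step the later maps are already bounded and continuous, so the later controls can be kept arbitrarily close in $L^2$. Thus bounded continuous strategies have infimum $V$. For such a strategy, the controls generated by $Q_n\circ\gamma_i\circ Q_n$ converge pointwise and boundedly. Hence $V_n\to V$.

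For a quantized strategy, $u$ is constant on each piece of a computable finite partition of the noise space into rational polyhedra. Its cost is a computable sum of Gaussian integrals. Almost every $\xi$ is interior to a piece, so $V_{n,k}\to V_n$ by dominated convergence. Finally, $V=\inf_nV_n$. □

## 4 Propositions

We first recall two classical results.

**Theorem 1 (Davis, Putnam, Robinson, Matiyasevich [12]).** *Every recursively enumerable subset of $\mathbb Z^p$ is a coordinate projection of the set of integer zeros of a polynomial with integer coefficients.*

**Proposition 2 (Gaussian channel bound).** *Let $\zeta,z$ be standard Gaussian in $\mathbb R^d$. Let $A$ be a random vector in $\mathbb R^d$ with covariance $\Gamma$, and let $Y$ be a random vector, with $z$ independent of $(\zeta,A,Y)$. For every Borel map $g$,*

$$\mathbb E|\zeta-g(Y,A+z)|^2\ \ge\ d\,\det(\mathrm{Id}+\Gamma)^{-1/d}\exp\big(-2I(\zeta;Y)/d\big),$$

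*where $I$ denotes mutual information.*

*Proof:* Let $D$ be the left side. By the Gaussian rate-distortion and maximum entropy bounds [8],

$$\tfrac d2\log(d/D)\le I(\zeta;Y)+I(\zeta;A+z\mid Y)\le I(\zeta;Y)+\tfrac12\log\det(\mathrm{Id}+\Gamma).\qquad\square$$

For a positive semidefinite $d\times d$ matrix $\Gamma$, put $\Lambda_d(\Gamma)=\frac14\operatorname{tr}\Gamma+d\det(\mathrm{Id}+\Gamma)^{-1/d}$. In dimension one,

$$\Lambda_1(P)=\frac34+\frac{(P-1)^2}{4(1+P)}\ge\frac34+\frac{(\sqrt P-1)^2}{4},\qquad \Lambda_1(P)\ge1-P. \tag{3}$$

The arithmetic-geometric mean inequality gives $\Lambda_d(\Gamma)\ge d\Lambda_1(\operatorname{tr}\Gamma/d)$, with equality only for scalar $\Gamma$. Thus $\Lambda_d$ is coercive, and it attains its minimum $3d/4$ only at $\mathrm{Id}$.

**Proposition 3** *Let $X$ be a standard Gaussian vector. For every Borel set $A$ and every vector $h$,*

$$\mathbb P(X+h\in A)\le2\,\mathbb P(X\in A)+|h|^2/2 .$$

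*In dimension one, $|\mathbb E[\varphi(X+h)+\varphi(X-h)-2\varphi(X)]|\le h^2$ for every Borel function $\varphi$ with values in $[0,1]$.*

*Proof:* The square roots of the densities of $X$ and $X+h$ are at squared $L^2$ distance $2(1-\exp(-|h|^2/8))\le|h|^2/4$. Hence $\mathbb P(X+h\in A)^{1/2}\le\mathbb P(X\in A)^{1/2}+|h|/2$, which gives the first claim. For the second, move the second difference onto the density. The second derivative of the density has $L^1$ norm $\mathbb E|X^2-1|<1$. □

**Proposition 4** *Consider finitely many polynomial equations on $\mathbb R^m$ with rational coefficients. There are $m'\ge m$, $d\ge2$ and an injective rational affine map $M:\mathbb R^{m'}\to\mathbb R^{d\times d}$ such that the compact set $Z=\{v: M(v)\text{ is orthogonal}\}$ has the following properties.*

*(i) The first $m$ coordinates of a point of $Z$ form a solution in $[-2,2]^m$.*

*(ii) Every solution in $[-1,1]^m$ extends to a point of $Z$, by a Borel map.*

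*Proof:* Introduce unknowns for the monomials of degree at least two, up to a sufficient degree. The system then consists of affine equations $A=0$ and of equations $xy=p$, and every unknown occurs in an equation of the second kind. Let $M$ be block diagonal. For $A=0$, use the two $1\times1$ blocks $1+A$ and $1-A$. Both are orthogonal exactly when $A=0$. For $xy=p$, use a $4\times4$ block whose first two rows are

$$(x/2,\ 1/2,\ *,\ 0),\qquad(y/2,\ -p/2,\ 0,\ *).$$

The stars and the entries of the last two rows are new unknowns. Orthogonality forces $xy=p$. Conversely, if $xy=p$ and $|x|,|y|\le1$, the block can be completed to an orthogonal matrix. Every unknown is an entry of $M$ up to a factor $1$ or $\pm2$, which gives injectivity and the bound in (i). For (ii), take the lexicographically least extension. □

The next two propositions concern sequences of Borel functions.

**Proposition 5** *Suppose that $f(x,t)+g(x',t)\approx h(x+x'+b,t)$ on $\mathbb R^3$, both for $b=0$ and for $b=1$. Then there are Borel functions $m:\mathbb R\to\mathbb Z$ and $\theta,\theta':\mathbb R\to\mathbb R$ with*

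$$f(x,t)\approx m(t)x+\theta(t),\qquad g(x,t)\approx m(t)x+\theta'(t).$$

*If $f,g,h$ do not depend on $t$, then $m,\theta,\theta'$ can be taken independent of $t$.*

*Proof:* For fixed $t$, let $A$ and $B$ be the $1$-periodic functions equal to $e(f(\cdot,t))$ and $e(g(\cdot,t))$ on $[0,1)$. Let $C$ be the $1$-periodic function equal to $e(h(\cdot,t))$ on $[1,2)$. For $x,x'\in[0,1)$, one of the two numbers $x+x'+b$ lies in $[1,2)$. Therefore

$$\Delta(t)=\int_0^1\!\!\int_0^1|A(x)B(x')-C(x+x')|^2\,dx\,dx'\to0$$

in probability. By the Parseval and Cauchy–Schwarz relations,

$$1-\Delta/2=\operatorname{Re}\sum_k\hat A(k)\hat B(k)\overline{\hat C(k)}\le\max_k|\hat C(k)| .$$

Let $m(t)$ be the first maximizer and $e(\theta''(t))$ the phase of $\hat C(m(t))$. Then $\int_1^2|C-e(mx+\theta'')|^2dx\le\Delta$.

The two hypotheses give $h(x+1,t)\approx h(x,t)$, so $h(x,t)\approx m(t)x+\theta''(t)$ on all of $\mathbb R^2$. Consequently

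$$f(x,t)-m(t)x\approx m(t)x'+\theta''(t)-g(x',t).$$

By Fubini's theorem we may fix $x'$, depending on the index of the sequence, so that this relation still holds. The right side then defines $\theta$. Fixing $x$ instead gives $\theta'$. □

**Proposition 6** *Let $\Psi,\Psi',\Psi''$ be integer-valued, and let $D$ be a sequence of integers. Suppose that, with probability tending to one,*

$$\Psi(y)+\Psi'(y')=\Psi''(y+y')\quad\text{and}\quad\Psi(y+1)-\Psi(y)=D .$$

*Then $D=0$ eventually.*

*Proof:* Let $\epsilon\to0$ be the Lebesgue measure of the subset of $[0,3]^2$ where the first identity fails. Fix $t\in[0,1]$ and apply that identity at $(y+t,y')$ and at $(y,y'+t)$. We get

$$\Psi(y+t)-\Psi(y)=\Psi'(y'+t)-\Psi'(y')$$

on $[0,2]\times[0,1]$, outside a set of measure at most $2\epsilon$. Fixing a suitable $y'$, we find an integer $D(t)$ such that $\Psi(y+t)-\Psi(y)=D(t)$ on $[0,2]$, outside a set of measure at most $2\epsilon$.

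Suppose that $6\epsilon<1$, $t,t'\ge0$ and $t+t'\le1$. Some $y\in[0,1]$ satisfies the identity for the three pairs $(y,t)$, $(y+t,t')$ and $(y,t+t')$. Hence $D(t+t')=D(t)+D(t')$. It follows that $D(1)=pD(1/p)$ for every integer $p\ge1$, so $D(1)=0$. Eventually $D=D(1)$. □

### 4.1 A system of functional equations

Fix a computable surjection $\rho:\mathbb Z\to\mathbb Q\cap[0,1]$. Let $\mathcal R$ be the set of integer tuples $(N,S,m,m^+,m^-)$ such that $N\ge1$ and

$$S-1+\rho(m^+)+\rho(m^-)-2\rho(m)\in W_N .$$

This set is recursively enumerable. Apply Theorem 1 and name the intermediate results in the evaluation of the polynomial. We obtain finite sets of triples $\mathcal A,\mathcal M$ such that $\mathcal R$ is the set of tuples $(w_1,w_3,w_4,w_5,w_6)$ coming from integer solutions $(w_0,\dots,w_R)$ of

$$w_0=1,\qquad w_i+w_k=w_l\ \ \big((i,k,l)\in\mathcal A\big),\qquad w_iw_k=w_l\ \ \big((i,k,l)\in\mathcal M\big). \tag{4}$$

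We reserve $w_2$ for $w_1^2$, and include $(0,0,0)$ and $(1,1,2)$ in $\mathcal M$.

The following equations involve $X=(x,x',y,y')\in\mathbb R^4$, $\omega\in\mathbb R$ and $b\in\{0,1\}$. The sign $\equiv$ means equality modulo $1$, and $\mu$ ranges over the three forms $y$, $y'$, $y+y'$. All functions are real-valued unknowns. Each has $\omega$ as a further argument, which is written only where it is shifted. In particular, $\beta_1,\beta_2,\beta_3$ are functions of $\omega$ alone.

For $0\le i\le R$:

- **(E1)** $f_i(x)+g_{i,\mu}(\mu)\equiv h_{i,\mu}(x+\mu+b)$.
- **(E2)** $c_i\stackrel{\rm def}{=}g_{i,y}(y)+g_{i,y'}(y')-g_{i,y+y'}(y+y')\equiv0$, and $g_i^*(y+b)=g_{i,y}(y)$.

For $(i,k,l)\in\mathcal A$:

- **(E3)** $f_i(x)+f_k(x)\equiv f_l(x)$.

For $(i,k,l)\in\mathcal M$, with new unknowns $F_\mu,G_\mu,H_\mu,F^*$ for each triple:

- **(E4)** $F_\mu(x,\mu)+G_\mu(x',\mu)\equiv H_\mu(x+x'+b,\mu)$.
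- **(E5)** $F_y(x,y)+F_{y'}(x,y')-F_{y+y'}(x,y+y')+c_kf_i(x)\equiv0$.
- **(E6)** $F^*(x,y+b)\equiv F_y(x,y)+bf_l(x)$.

Finally:

- **(E7)** $f^*(x+b/2)\equiv f_0(x)+b/2$.
- **(E8)** $f_i(x)+g_{i-1,y}(y)\equiv p_i(x+y/N)$ for $i=1,2$.
- **(E9)** $\beta_i^2=\beta_i$ for $i=1,2,3$, and $f_3(x)\equiv(\beta_1+\beta_2+\beta_3)f_0(x)$.
- **(E10)** $p^+(x,\omega+b)\equiv(1-b)f_4(x)+bf_5(x)$, and $p^-(x,\omega-b)\equiv(1-b)f_4(x)+bf_6(x)$.

Each unknown $f$ occurs at a single argument $L_f(X,\omega,b)$, where $L_f$ is a rational linear map. The integer $N$ occurs only in $L_{p_1}$ and $L_{p_2}$.

Consider a list of real values, one for each unknown. It *passes test $b$ with tolerance $\delta$* if all values lie in $[-3,3]$ and every equation, with this value of the coefficient $b$, holds up to $\delta$. For a congruence, the error is the distance to $\mathbb Z$. We denote by $S(\omega)$ the number of indices $i$ with $\beta_i(\omega)>1/2$.

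**Proposition 7** *Let $q\in W_N$ and $\varphi(\omega)=\{q\lfloor\omega\rfloor^2/2\}$. The system has a Borel solution with values in $[0,1]$, valid for all $(X,\omega,b)$, such that*

$$S(\omega)=1+q-\big(\varphi(\omega+1)+\varphi(\omega-1)-2\varphi(\omega)\big). \tag{5}$$

*In every congruence, the two sides differ by at most $3$.*

*Proof:* The second difference of $qk^2/2$ is $q$. The right side of (5) is therefore an integer in $(-1,4)$, and we write it as a sum of three bits $\beta_i(\omega)$. Choose an integer $m(\omega)$, depending only on $\lfloor\omega\rfloor$, with $\rho(m(\omega))=\varphi(\omega)$. Then

$$(N,S(\omega),m(\omega),m(\omega+1),m(\omega-1))\in\mathcal R .$$

Choose a corresponding solution $w$ of (4), again depending only on $\lfloor\omega\rfloor$.

Take $f_i,g_{i,\mu},h_{i,\mu},g_i^*,p_i$ equal to $t\mapsto\{w_it\}$, and put $f^*(t)=\{t\}$ and $p^\pm(x,\omega)=\{m(\omega)x\}$. For a triple in $\mathcal M$, take $F_\mu,G_\mu,H_\mu,F^*$ equal to $(x,t)\mapsto\{w_ix\lfloor w_kt\rfloor\}$. Equation (E5) follows from

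$$\lfloor w_ky\rfloor+\lfloor w_ky'\rfloor-\lfloor w_k(y+y')\rfloor=-c_k ,$$

and (E6) follows from $w_iw_k=w_l$. The other claims follow by substitution. □

**Proposition 8** *There is $\delta>0$ with the following property, for every $N$ and all Borel unknowns. Let $X$ be standard Gaussian. Suppose that, for $b=0$ and for $b=1$, the values $f(L_f(X,0,b))$ pass test $b$ with tolerance $\delta$ with probability at least $1-\delta$. Then $w(p^+(\cdot,0))=w(p^-(\cdot,0))$ and*

$$\big(N,\ S(0),\ w(p^+(\cdot,0)),\ w(p^+(\cdot,1)),\ w(p^-(\cdot,-1))\big)\in\mathcal R .$$

*Proof:* Otherwise, take a sequence of counterexamples with $\delta\to0$. The integer $N$ may vary along the sequence. All congruences then hold in the sense of $\approx$.

By (E1) and Proposition 5, there are sequences of integers $w_i$ such that

$$f_i(x)\approx w_ix+\theta_i,\qquad g_{i,\mu}(t)\approx w_it+\theta_{i,\mu}.$$

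By (2), the integer $w_i$ is eventually determined by $f_i$, so it is the same for the three forms $\mu$. We show that $w$ eventually solves (4). The additive equations follow from (E3) and (2).

Let $(i,k,l)\in\mathcal M$. By (E2) we may assume that $\theta_{k,y+y'}=\theta_{k,y}+\theta_{k,y'}$. Let $\kappa_\mu(t)$ be the nearest integer to $g_{k,\mu}(t)-w_kt-\theta_{k,\mu}$, and put

$$\kappa=\kappa_y(y)+\kappa_{y'}(y')-\kappa_{y+y'}(y+y').$$

Then $c_k-\kappa\to0$ in probability. Since $c_k$ and $f_i$ are bounded with probability tending to one, $c_kf_i(x)\approx\kappa\,(w_ix+\theta_i)$.

By (E4) and Proposition 5, $F_\mu(x,t)\approx m_\mu(t)x+\vartheta_\mu(t)$ with $m_\mu$ integer-valued. Put $\Psi_\mu=m_\mu+w_i\kappa_\mu$. Then (E5) and (2) give

$$\Psi_y(y)+\Psi_{y'}(y')=\Psi_{y+y'}(y+y')$$

with probability tending to one. Comparing $b=0$ with $b=1$ in (E6) and (E2), we obtain

$$F_y(x,y+1)-F_y(x,y)\approx f_l(x),\qquad g_{k,y}(y+1)-g_{k,y}(y)\to0\ \text{ in probability}.$$

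Thus, with probability tending to one, $m_y(y+1)-m_y(y)=w_l$ and $\kappa_y(y+1)-\kappa_y(y)=-w_k$. Proposition 6, with $D=w_l-w_iw_k$, gives $w_l=w_iw_k$ eventually.

By (E7), $w_0$ is eventually odd. Since $w_0^2=w_0$, we have $w_0=1$. So $w$ solves (4).

In (E8), use $(x+y/N,\ y)$ as coordinates. By (2), $w_{i-1}-w_i/N\to0$ for $i=1,2$. As $w_2=w_1^2$, this reads

$$w_1/N\to1,\qquad (w_1/N)(N-w_1)\to0 .$$

Hence $w_1=N$ eventually. By (E9), $w_3=S(0)$ eventually. Finally, $f(x)\approx wx+\theta$ with $w$ an integer implies that $w(f)=w$ eventually. So (E10) identifies the frequencies of $p^\pm(\cdot,0)$, $p^+(\cdot,1)$ and $p^-(\cdot,-1)$ with $w_4$, $w_5$ and $w_6$. The conclusion holds eventually, which is a contradiction. □

We fix this $\delta$. Let $(X,\omega)$ be standard Gaussian. For $\sigma\in\mathbb R$, let $\pi_b(\sigma)$ be the probability that the values $f(L_f(X,\omega,\sigma))$ fail test $b$ with tolerance $\delta$. The next bound is linear in these probabilities and quadratic in the shift, which is what makes a finite penalty weight sufficient.

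**Proposition 9** *There is a constant $C$ such that, for every $N$, all Borel unknowns and all real $\sigma_0,\sigma_1$,*

$$\mathbb E\,S(\omega)\le1+q_N+C\big(\pi_0(\sigma_0)+\pi_1(\sigma_1)+(\sigma_1-\sigma_0)^2\big).$$

*Proof:* Translate the argument of each unknown $f$ by $L_f(0,0,\sigma_0)$. This leaves the $\beta_i$ unchanged and reduces the claim to $\sigma_0=0$, $\sigma_1=\ell$.

Given a base point $(X,\omega)$, put $\tilde f(t)=f(L_f(X,\omega,0)+\ell t)$. Then

$$\tilde f(L_f(X',0,b))=f(L_f(X+\ell X',\omega,b\ell)).$$

Call the base point *good* if the functions $\tilde f$ satisfy the hypothesis of Proposition 8, with $X'$ as the Gaussian variable. Markov's inequality and Proposition 3 bound the probability $p$ of the other base points:

$$p\le\delta^{-1}\big(2\pi_0(0)+2\pi_1(\ell)+4\ell^2\big).$$

Let $\varphi^\pm(x,\omega)\in[0,1]$ be the image under $\rho$ of the frequency of $t\mapsto p^\pm(x+\ell t,\omega)$. These are Borel functions. At a good point, Proposition 8 gives $\varphi^+(x,\omega)=\varphi^-(x,\omega)$ and

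$$S(\omega)-1+\varphi^+(x,\omega+\ell)+\varphi^-(x,\omega-\ell)-2\varphi^+(x,\omega)\le q_N .$$

If $(X,\omega-\ell)$ is also good, we may replace $\varphi^-$ by $\varphi^+$ in this inequality. By Proposition 3, both points are good outside an event of probability at most $3p+\ell^2/2$. On that event the left side is at most $4$. Taking expectations and using the second part of Proposition 3, we get

$$\mathbb E\,S\le1+q_N+\ell^2+4(3p+\ell^2/2).\qquad\square$$

### 4.2 The control problem

We first form a polynomial system. It has one real unknown for the value of each function of Section 4.1. It also has real unknowns $b,t$, and the real and imaginary parts of two complex numbers $\alpha_1,\alpha_2$. Its equations are (E1)–(E10), with each congruence $A\equiv B$ replaced by $\prod_{k=-3}^3(A-B-k)=0$, together with

$$|\alpha_1|^2=|\alpha_2|^2=1,\qquad b^2=b,\qquad(2b-1)\,r=t^2,\qquad\text{where } r\stackrel{\rm def}{=}\operatorname{Re}(\bar\alpha_1\alpha_2). \tag{6}$$

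This system does not depend on $N$. Proposition 4 provides $d$, $M$ and $Z$. We call the coordinates of $\mathbb R^{m'}$ *variables*, and write $v$ for one of them and $\mathbf v$ for the whole vector. Let $U_1$ and $U_2$ be the real $2\times2$ matrices of the maps $\psi\mapsto\alpha_1\psi$ and $\psi\mapsto\alpha_2\bar\psi$. Their entries are linear in the variables.

**Noise.** The standard Gaussian vector is $\xi=(\xi_0,\zeta,z)$, where

$$\xi_0=(X,\omega,\eta),\qquad\eta=(\chi,\psi)\in\mathbb R\times\mathbb R^2,\qquad\zeta,z\in\mathbb R^d .$$

We write $\zeta'=(\zeta_1,\zeta_2)$.

**Controls.** Each control in the table belongs to its own agent. The index $v$ ranges over the variables, and $1\le k\le d$.

| Stage | Control | Observation |
|---|---|---|
| 1 | $s\in\mathbb R$ and $s'\in\mathbb R$ | $\psi$ |
| 1 | $a_0\in\mathbb R^2$ | $\eta$ |
| 1 | $a_{v,k}\in\mathbb R$ | $(\xi_0,\zeta_k)$ |
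| 2 | $\hat a_v\in\mathbb R$ | $(Y_v,\ \zeta_1+\dots+\zeta_d)$ |
| 2 | $\hat\psi_1\in\mathbb R^2$ | $(\chi,\ a_0+\zeta')$ |
| 2 | $\hat\psi_2\in\mathbb R^2$ | $(\chi+s',\ a_0+\zeta')$ |

Here $Y_v=L_f(X,\omega,s)$ if $v$ is the value of the unknown function $f$. For the two coordinates of $\alpha_1$ we take $Y_v=\chi$, and for those of $\alpha_2$ we take $Y_v=\chi+s'$. For all other variables, $Y_v=\xi_0$.

Let $B$ be a matrix with $d'\le d$ columns whose entries are affine in the variables. We define $[B\zeta]$ by expanding $B\,(\zeta_1,\dots,\zeta_{d'})^\top$ and replacing each product $v\zeta_k$ by $a_{v,k}$. It is linear in $\xi$ and the first-stage controls.

For a square matrix $B$ of size $d'$, a *channel term* is

$$\mathcal C(B)=\tfrac14\big|[B\zeta]\big|^2+\big|(\zeta_1,\dots,\zeta_{d'})-\hat\zeta\,\big|^2 .$$

Each channel term comes with its own additional second-stage control $\hat\zeta$, which observes $\xi_0$ and $[B\zeta]+(z_1,\dots,z_{d'})$.

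**Cost.** Let $\Sigma$ range over the $2^dd!$ signed permutation matrices of size $d$. Put

$$j_1=\sum_v\Big(\hat a_v-\sum_ka_{v,k}\Big)^2+\sum_\Sigma\mathcal C(M\Sigma)+\sum_{i=1}^3\mathcal C(2\beta_i-1),$$

$$j_2=2s^2+2s'^2+\sum_{k=1}^2\Big(\tfrac14|a_0|^2+|\psi-\hat\psi_k|^2+\big|2\hat\psi_k-\psi-[U_k^\top\zeta]\big|^2\Big),$$

$$j_3=4\sum_{i=1}^3\mathcal C(\beta_i),\qquad\qquad j=K(j_1+j_2)+j_3 .$$

The positive integer $K$ will be fixed in Proposition 13. We call this problem $\mathcal P_N$, and put

$$c_*=\tfrac34\,(2^d\,d!\,d+3),\qquad V_*=K(c_*+3)+11 .$$

At $\zeta=0$, the linear map

$$(a_{v,k})_{v,k}\longmapsto\big([M\Sigma\zeta]\big)_\Sigma\quad\text{is injective.} \tag{7}$$

Indeed, suppose that all these vectors vanish. Varying the signs and the permutation shows that, for each $k$, the linear part of $M$ vanishes at $(a_{v,k})_v$. Since $M$ is injective, all $a_{v,k}$ are zero. It follows that $j(0,u)=0$ forces $u=0$. Thus $\mathcal P_N$ is a two-stage problem in the sense of Section 2.

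### 4.3 Inequality for the upper bound

**Proposition 10** *For every $K$ and $N$, $V(\mathcal P_N)\le V_*-q_N$.*

*Proof:* Let $q\in W_N$ and $\ell>0$. For $\psi\ne0$, define $\tau\in[0,1)$ by $e(\tau)=\psi/\bar\psi$. Let $b=1$ if $\cos2\pi\tau>0$, and $b=0$ otherwise. Put

$$s=\ell b,\qquad s'=\ell\tau,\qquad\alpha_1=e(\chi/\ell),\qquad\alpha_2=e\big((\chi+s')/\ell\big).$$

Then $U_1\psi=U_2\psi$ and $r=\cos2\pi\tau$, so (6) holds with $t=|r|^{1/2}$.

Give the variable attached to an unknown function $f$ the value

$$f(Y_v/\ell)=f\big(L_f(X/\ell,\omega/\ell,b)\big),$$

using the solution of Proposition 7. Extend these values to a point $\mathbf v\in Z$ by Proposition 4. Each variable $v$ is now a Borel function of $Y_v$, hence of $\xi_0$. Choose

$$a_{v,k}=v\zeta_k,\qquad\hat a_v=v\sum_k\zeta_k,\qquad a_0=U_1\psi,\qquad\hat\psi_k=\tfrac12U_k^\top(a_0+\zeta').$$

In each channel term, let $\hat\zeta$ be $\frac12B^\top$ times the noisy vector that it observes.

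Given $\xi_0$, a channel term has expectation $3d'/4$ if $B$ is orthogonal, and $1$ if $B$ is the scalar $0$. Hence $\mathbb Ej_1=c_*$. Since $2\hat\psi_k=\psi+U_k^\top\zeta'$, we have $\mathbb Ej_2\le3+4\ell^2$. By (5) and Proposition 3,

$$\mathbb Ej_3=12-\mathbb E\,S(\omega/\ell)\le11-q+\ell^2 .$$

Let $\ell\to0$, and take the supremum over $q\in W_N$. □

**Remark 1** As $\ell\to0$, each of the observations $\chi$ and $\chi+s'$ becomes independent of $\psi$. For every $\ell>0$, the two together determine $\psi/\bar\psi$. This is how a rotation and a reflection can agree on $\psi$ while each is nearly independent of it.

### 4.4 Inequality for the lower bound

Consider any strategy with $u\in L^2$. In this subsection, constants do not depend on $N$, on $K$ or on the strategy.

Put $T=\zeta_1+\dots+\zeta_d$ and write $\hat a_v=\gamma_v(Y_v,T)$. We assign to the variable $v$ the random value

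$$v=f_v(Y_v),\qquad f_v(y)\stackrel{\rm def}{=}d^{-1}\,\mathbb E[\gamma_v(y,T)\,T],$$

with $f_v(y)=0$ if the expectation does not exist. The $f_v$ are Borel. In particular, they provide unknown functions for Section 4.1, and hence $S(\omega)$ and $\pi_b(\sigma)$. Each $Y_v$ is a function of $\xi_0$, and $r$ is a function of $\eta$. We define the excess costs

$$\varepsilon=\mathbb E[j_1\mid\xi_0]-c_*,\qquad\mathcal E=\mathbb E\varepsilon+\mathbb Ej_2-3 .$$

**Proposition 11** *There is a constant $C$ such that the following hold almost surely.*

*(i) $\varepsilon\ge0$ and $\sum_{v,k}\mathbb E[(a_{v,k}-v\zeta_k)^2\mid\xi_0]\le C\varepsilon$.*

*(ii) For every $\delta'>0$ there is a constant $\varepsilon_0>0$ such that $\varepsilon<\varepsilon_0$ implies $\operatorname{dist}(\mathbf v,Z)<\delta'$.*

*(iii) $\mathbb E[j_3\mid\xi_0]\ge12-S(\omega)-C\varepsilon$.*

*Proof:* We work conditionally on $\xi_0$ throughout. If $[B\zeta]$ has mean $m$ and covariance $\Gamma$, Proposition 2 gives

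$$\mathbb E\,\mathcal C(B)\ge\tfrac14|m|^2+\Lambda_{d'}(\Gamma)\ge3d'/4. \tag{8}$$

For the channel terms of $j_1$, these minima add up to $c_*$. Thus $\varepsilon\ge0$, and the expectation of each term of $j_1$ exceeds its minimum by at most $\varepsilon$.

(i) Write

$$a_{v,k}=m_{v,k}+v_k\zeta_k+h_k(\zeta_k),\qquad\hat a_v=\hat m+vT+\hat h(T),$$

where $h_k$ and $\hat h$ have only Hermite components of degree at least two. The correlation of $\zeta_k$ with $T$ is $d^{-1/2}$, so Mehler's formula gives $\|\mathbb E[h_k\mid T]\|_2\le\|h_k\|_2/d$. Therefore $\|\mathbb E[\sum_kh_k\mid T]\|_2^2\le d^{-1}\sum_k\|h_k\|_2^2$, and

$$\varepsilon\ge\mathbb E\Big(\hat a_v-\sum_ka_{v,k}\Big)^2\ge\sum_k(v_k-v)^2+\Big(1-\frac1d\Big)\sum_k\|h_k\|_2^2 .$$

By (7) and (8), also $\sum_{v,k}m_{v,k}^2\le C\varepsilon$. This proves (i).

(ii) Consider a sequence of conditional configurations with $\varepsilon\to0$. By (8), the covariance of $[M\zeta]$ tends to $\mathrm{Id}$. By (i), so does $M(\mathbf v)M(\mathbf v)^\top$. Since $M$ is affine and injective, $\mathbf v$ stays bounded, and its cluster points lie in $Z$.

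(iii) We always have $\mathbb E\,\mathcal C(\beta_i)\ge3/4$, which suffices when $\beta_i>1/2$. Suppose that $\beta_i\le1/2$, and let $P$ be the variance of $[(2\beta_i-1)\zeta]$. By (3) and (8), $(\sqrt P-1)^2\le4\varepsilon$. By (i), $(\sqrt P-(1-2\beta_i))^2\le C\varepsilon$. Hence $\beta_i^2\le C\varepsilon$. By (i) again, $[\beta_i\zeta]$ has variance at most $C\varepsilon$. The last inequality of (3) now gives $\mathbb E\,\mathcal C(\beta_i)\ge1-C\varepsilon$. Sum over $i$. □

**Proposition 12** *We have $\mathcal E\ge\mathbb E\varepsilon+\mathbb Es^2$. There is a constant $\delta_0>0$ such that $\mathcal E\le\delta_0$ implies*

$$\mathbb P(r>1/2)\ge1/4\quad\text{and}\quad\mathbb P(r<-1/2)\ge1/4 .$$

*Proof:* Put $P=\mathbb E|a_0|^2/2$, $Y_1=\chi$ and $Y_2=\chi+s'$. Then $I(\psi;Y_1)=0$ and $I(\psi;Y_2)\le\mathbb Es'^2/2$. By Proposition 2,

$$\mathbb E|\psi-\hat\psi_1|^2\ge\frac2{1+P},\qquad\mathbb E|\psi-\hat\psi_2|^2\ge\frac2{1+P}-\mathbb Es'^2 .$$

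Consequently

$$\mathbb Ej_2-3\ge4\big(\Lambda_1(P)-\tfrac34\big)+\mathbb Es^2+\mathbb Es'^2+\sum_{k=1}^2\mathbb E\big|2\hat\psi_k-\psi-[U_k^\top\zeta]\big|^2. \tag{9}$$

This proves the first claim.

For the second, consider any sequence of integers $N$ and strategies with $\mathcal E\to0$. By (9) and Proposition 11, we have $P\to1$, $s'\to0$ in $L^2$, $\operatorname{dist}(\mathbf v,Z)\to0$ in probability, and

$$2\hat\psi_k-\psi-U_k^\top\zeta'\to0\quad\text{in }L^2 .$$

The matrix $U_k$ is a function of $Y_k$, so we can write $2\hat\psi_k-U_k^\top(a_0+\zeta')=R_k(Y_k,a_0+\zeta')$ with $R_k$ Borel. Put $D_k=\psi-U_k^\top a_0$, which is a function of $\eta$. Then

$$R_k(Y_k,a_0+\zeta')-D_k\to0\quad\text{in probability}.$$

For a fixed vector $a$, the Cauchy–Schwarz inequality gives $\mathbb P(\zeta'\in A)\le\exp(|a|^2/2)\,\mathbb P(a+\zeta'\in A)^{1/2}$. Apply this conditionally on $\eta$. Since $a_0$ is tight, $R_k(Y_k,\zeta')-D_k\to0$ in probability. Fixing $\zeta'$ by Fubini's theorem, we see that $D_k$ differs from a function of $Y_k$ by a quantity tending to zero in probability.

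Along a subsequence, $(\psi,a_0,\alpha_1,\alpha_2)$ converges in law. We use the same letters for the limit, in which $U_1$ and $U_2$ are orthogonal. The law of $(\psi,Y_k)$ converges in total variation to that of $(\psi,\chi)$. Hence the limit $D_k$ is independent of $\psi$. Fatou's lemma gives

$$2\ge\mathbb E|a_0|^2=\mathbb E|\psi-D_k|^2=2+\mathbb E|D_k|^2 .$$

Thus $D_1=D_2=0$, so $\alpha_1\psi=\alpha_2\bar\psi$ and $r=\cos(2\arg\psi)$. In the limit, each of the open conditions $r>1/2$ and $r<-1/2$ has probability $1/3$. The claim follows from the portmanteau theorem. □

**Proposition 13** *If $K$ is large enough, then $V(\mathcal P_N)\ge V_*-q_N$ for every $N$.*

*Proof:* We first show that

$$\mathbb E\,S(\omega)\le1+q_N+C\mathcal E. \tag{10}$$

If $\mathcal E>\delta_0$, this follows from $S\le3$. Suppose that $\mathcal E\le\delta_0$. Let $A_1$ and $A_0$ be the sets of values of $\eta$ where $r>1/2$ and $r<-1/2$ respectively. Each has probability at least $1/4$.

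By (6), a point of $Z$ has $b=1$ if $r>0$, and $b=0$ if $r<0$. Since $Z$ is compact, Propositions 4(i) and 11(ii) give a constant $\varepsilon_0>0$ with the following property. If $\eta\in A_b$ and $\varepsilon<\varepsilon_0$, the values of the unknown functions pass test $b$ with tolerance $\delta$. The control $s$ is a function of $\eta$, and $(X,\omega)$ is independent of $\eta$. Hence

$$\pi_b(s(\eta))\le\varepsilon_0^{-1}\,\mathbb E[\varepsilon\mid\eta]\qquad\text{for almost every }\eta\in A_b .$$

By the first claim of Proposition 12, we can choose such a point $\eta_b\in A_b$ with

$$\mathbb E[\varepsilon\mid\eta=\eta_b]+s(\eta_b)^2\le4\mathcal E .$$

Proposition 9 with $\sigma_b=s(\eta_b)$ now gives (10).

By (10) and Proposition 11(iii), there is a constant $C_*$ with $\mathbb Ej_3\ge11-q_N-C_*\mathcal E$. Therefore

$$J\ge V_*-q_N+(K-C_*)\,\mathcal E .$$

Since $\mathcal E\ge0$, every integer $K\ge C_*$ is suitable. □

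### 4.5 The set of optimal costs

Propositions 1, 10 and 13 together give the main theorem.

**Theorem 2** *Consider problems as defined in Section 2: standard Gaussian noise, linear observations, a nonnegative quadratic cost that is positive definite in the controls, rational coefficients and arbitrary Borel strategies.*

*(i) There are a rational number $V_*$ and two-stage problems $\mathcal P_N$, $N\ge1$, differing only by a coefficient $1/N$ in two observations, such that $V(\mathcal P_N)=V_*-q_N$ for every $N$.*

*(ii) A real number is the optimal cost of a problem if and only if it is nonnegative and upper semicomputable. All these numbers occur with two stages, a fixed number of agents and fixed dimensions.*

*Proof:* Fix $K$ as in Proposition 13. Part (i) follows from Propositions 10 and 13. Necessity in (ii) follows from Proposition 1 and $j\ge0$.

Conversely, the value $0$ is obtained with the cost $|u|^2$. Let $a>0$ be upper semicomputable. Choose rationals $\lambda>0$ and $\lambda'$ such that

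$$0\le a-\lambda V_*\le\lambda'\le a-\lambda V_*+\lambda .$$

The number $V_*+(\lambda'-a)/\lambda$ is lower semicomputable and lies in $[0,1]$, so it equals some $q_N$. In $\mathcal P_N$, replace the cost $j$ by $\lambda j+\lambda'\omega^2$. The optimal cost becomes $\lambda(V_*-q_N)+\lambda'=a$. □

**Remark 2** The constants $\delta$, $\delta_0$ and $\varepsilon_0$, and hence $K$, come from compactness arguments. We give no numerical value for $K$ or for the number of agents.

We end with an example. Number the Turing machines from $1$, and let $\mathcal H$ be the set of indices of those that halt on the empty input. The number $\sum_{k\in\mathcal H}4^{-k}$ is lower semicomputable, so it equals $q_N$ for some $N$. The single problem $\mathcal P_N$ then has optimal cost

$$V=V_*-\sum_{k\in\mathcal H}4^{-k}.$$

This number is not computable, since approximations to it would give the base-four digits of the sum and so decide $\mathcal H$.

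By Proposition 1, the discretized values $V_n$ converge to $V$. Yet for every computable sequence of rationals $\epsilon_n\to0$, we have $V_n-V>\epsilon_n$ for infinitely many $n$. Otherwise $V$ would lie in $[V_n-\epsilon_n,V_n]$ for all large $n$ and would be computable. The same argument applies to any other scheme whose values are uniformly computable. Finally, no computable sequence of lower bounds, whether obtained by duality or by relaxation, converges to $V$, because $V$ would then be lower semicomputable as well.

## References

1. R. Bansal and T. Başar. Stochastic teams with nonclassical information revisited: when is an affine law optimal? *IEEE Trans. Automat. Control*, 32(6):554–559, 1987.
2. K. Barty, P. Carpentier, J.-Ph. Chancelier, G. Cohen, M. De Lara, and T. Guilbaud. Dual effect free stochastic controls. *Ann. Oper. Res.*, 142:41–62, 2006.
3. M. Bellare, D. Coppersmith, J. Håstad, M. Kiwi, and M. Sudan. Linearity testing in characteristic two. *IEEE Trans. Inform. Theory*, 42(6):1781–1795, 1996.
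4. J.-M. Bismut. An example of interaction between information and control: the transparency of a game. *IEEE Trans. Automat. Control*, 18(5):518–522, 1973.
5. M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. System Sci.*, 47(3):549–595, 1993.
6. P. Carpentier, J.-Ph. Chancelier, and M. De Lara. Approximations of stochastic optimization problems subject to measurability constraints. *SIAM J. Optim.*, 19(4):1719–1734, 2009.
7. J.-Ph. Chancelier and SOWG. Epi-convergence of stochastic optimization problems involving both random variables and measurability constraints approximations. Rapport de recherche du CERMICS 2006-323, 2006.
8. T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.
9. I. Daubechies and R. DeVore. Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. *Ann. of Math.*, 158(2):679–710, 2003.
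10. S. R. Etesami and B. Touri. Witsenhausen's counterexample: the optimal controller is either linear or has no closed form. Preprint, arXiv:2612.45026.
11. O. Madani, S. Hanks, and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147:5–34, 2003.
12. Yu. V. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
13. A. Olshevsky. On the inapproximability of the discrete Witsenhausen problem. arXiv:1904.05701, 2019.
14. C. H. Papadimitriou and J. N. Tsitsiklis. Intractable problems in control theory. *SIAM J. Control Optim.*, 24(4):639–654, 1986.
15. R. Radner. Team decision problems. *Ann. Math. Statist.*, 33(3):857–881, 1962.
16. N. Saldi, S. Yüksel, and T. Linder. Finite model approximations and asymptotic optimality of quantized policies in decentralized stochastic control. *IEEE Trans. Automat. Control*, 62(5):2360–2373, 2017.
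17. H. S. Witsenhausen. A counterexample in stochastic optimum control. *SIAM J. Control*, 6(1):131–147, 1968.
18. R. Wydaeghe. The uncomputability of Gaussian network capacity. Preprint, arXiv:2612.51166.
19. $\mathrm{LIN\text{-}MIP}^*=\mathrm{RE}$ with perfect completeness and optimal communication. Preprint, arXiv:2612.47756.
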